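# Optimal-Order Convergence Tests for Simultaneous Diagonalization by Linear Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate common diagonalizer of $p$ commuting $n\times n$ matrices can be refined by working with $r<p$ linear combinations of them. For fixed $p$, we determine how accurate the initial point must be when the coefficients are chosen from the approximate joint eigenvalues. The residual is measured relative to the separation of these eigenvalues. For complex matrices the threshold has order $n^{-\theta}$, with $\theta=\frac1{2r}-\frac1{4p}$. For real matrices and real coefficients the exponent doubles. Below the threshold, a Newton-type iteration converges quadratically; for $r=1$ it is the iteration of Khouja, Mourrain and Yakoubsohn. Above it, no deterministic method restricted to $r$ such combinations succeeds on all commuting pencils. The proof constructs $n$ separated points of $\mathbb R^d$ such that every linear contraction to $\mathbb R^q$, $q<d$, brings two of them within $O(n^{1/d-2/q})$, which is the optimal order. Exact arithmetic and exact commutation are assumed throughout.

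## 1 Introduction

### 1.1 Our study

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $M=(M^{(1)},\dots,M^{(p)})$ be a pencil of pairwise commuting matrices in $\mathbb K^{n\times n}$. Khouja, Mourrain and Yakoubsohn [1] refine an approximate solution $(E_0,F_0)$ of
$$FE=I,\qquad FME\ \text{ diagonal}$$
by a Newton-type iteration. For a general pencil, they apply it to one or two of the matrices, or to a linear combination whose coefficients are computed from $\operatorname{diag}(F_0ME_0)$. This reduction makes the cost of a step independent of $p$. Our aim is to find the best convergence test that any such reduction can have.

We regard a pencil as an $n\times n$ matrix with entries $M_{ij}\in\mathbb K^p$. Vectors carry the infinity norm. For a pencil $M$, and a diagonal pencil $\Sigma$ with diagonal entries $\sigma_i$, we put
$$\|M\|=\max_i\sum_j\|M_{ij}\|,\qquad \operatorname{gap}(\Sigma)=\min_{i\ne j}\|\sigma_i-\sigma_j\|.$$
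This norm is within a factor $p$ of $\max_k\|M^{(k)}\|$. For $A\in\mathbb K^{r\times p}$, we write $A\cdot M$ for the pencil with entries $AM_{ij}$. It consists of $r$ linear combinations of the $M^{(k)}$.

An *initial point* is a pair $(E_0,F_0)$, scaled so that $\operatorname{diag}(F_0E_0)=I$, for which $\Sigma=\operatorname{diag}(F_0ME_0)$ has a gap $g>0$. Its *residual* is
$$\varepsilon=\max\left(\|Z_0\|,\frac{\|\Gamma\|}{g}\right),\qquad Z_0=F_0E_0-I,\qquad \Gamma=F_0(ME_0-E_0\Sigma).$$
The pencil $\Gamma$ has zero diagonal. In the notation of [1] it is $\Delta_0-Z_0\Sigma$.

A *method with $r$ combinations* first chooses $A\in\mathbb K^{r\times p}$ as a function of $(E_0,F_0,\Sigma)$. It then returns a matrix $E$ as a function of $(E_0,F_0,\Sigma,A\cdot M)$. Both functions are deterministic but otherwise arbitrary, so $E$ may be the limit of an iteration of any order. The method *succeeds* if $E$ is invertible and $E^{-1}ME$ is diagonal.

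Let $\varepsilon^*(n,p,r)$ be the supremum of the numbers $\varepsilon$ for which some method succeeds on every commuting pencil, from every initial point of residual at most $\varepsilon$. The individual matrices are allowed to have multiple eigenvalues. For $1\le r<p$ and $n$ large in terms of $p$, we prove
$$\frac{n^{-\theta}}{500\sqrt p}\le\varepsilon^*(n,p,r)\le C_p\,n^{-\theta},\qquad
\theta=\begin{cases}\dfrac1{2r}-\dfrac1{4p}&\text{if }\mathbb K=\mathbb C,\\[2mm]\dfrac1r-\dfrac1{2p}&\text{if }\mathbb K=\mathbb R.\end{cases}\tag{1}$$
For example, two complex matrices reduced to one have a threshold of order $n^{-3/8}$.

### 1.2 Related works

For one matrix whose approximate eigenvalues have gap $\gamma\le1$, the test of [1, Theorem 3] requires a residual of at most $0.033\,\gamma^2$. The conditions of Ogita and Aishima [2] and of Kenmoe et al. [3], for related iterations, are linear in the gap. Terao [4] uses the residual $F(ME-E\Sigma)$ in a close variant of the iteration of [1]. That paper proves exact one-step identities and quadratic estimates, but does not study the attraction region.

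For pencils, [1, Theorem 6] fits the eigenvalues of a combination to the $n$-th roots of unity and requires a residual $O(n^{-2})$. That residual includes the error of the fit, which for $p<n$ is generally nonzero even at an exact solution.

We show that, when $g=1$, the gap of the best normalized combination has worst-case order $n^{-2\theta}$. Tests that are quadratic or linear in the gap therefore give thresholds of order $n^{-4\theta}$ or $n^{-2\theta}$ at best. The order $n^{-\theta}$ in (1) comes from using commutation with the matrices that the iteration does not read.

He, Kressner and Plestenjak [5] analyze random combinations. Our Lemma 2 is the union-bound argument of [5, Lemma 4.4], with a packing estimate added. Random projection to a fixed dimension is also classical in embedding theory [6]. Beltrán, Breiding and Vannieuwenhoven [7] prove that pencil-based tensor decomposition is unstable, because projection can increase the condition number. Here a single example is bad for all projections, and its loss has the largest possible order. We have found neither this extremal result nor (1) in the literature.

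The proofs use three standard devices: Dirichlet's pigeonhole principle, the representation of a fine grid by differences of two coarse sets, and matrix norms with submultiplicative weights (see e.g. [8]).

### 1.3 Outline

Sections 2 to 5 establish, respectively:

- the worst-case order $n^{-2\theta}$ of the gap of the best $r$ combinations;
- quadratic convergence when $\varepsilon\le\frac1{200}\sqrt{\gamma/g}$, where $\gamma=\operatorname{gap}(A\cdot\Sigma)>0$ and $\|A\|\le1$;
- the two bounds in (1);
- the same worst-case order for the convergence radius of the iteration, when $A$ is chosen with full knowledge of the pencil but before the initial point.

The final section states what remains open.

### 1.4 Notation and preliminaries

A scalar matrix is a pencil with $p=1$, so its norm is the maximum row sum. The same norm is used for $A$. Scalar matrices multiply pencils componentwise, and $\|UMV\|\le\|U\|\|M\|\|V\|$. We write $\operatorname{off}(M)=M-\operatorname{diag}(M)$ and denote standard basis vectors by $e_i$.

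A set is *$s$-separated* if its distinct points are at distance at least $s$. The symbols $C_p$ and $C_d$ denote constants depending only on the subscript. Except in Section 3, we assume $1\le r<p$.

**Lemma 1.** *Let $\Sigma+B$ and $\Lambda+C$ be pencils, where $\Sigma$ and $\Lambda$ are diagonal with entries $\sigma_i$ and $\lambda_i$. Suppose each matrix of the first pencil commutes with each matrix of the second. Then, for all $i,j,k$,*
$$|\sigma_i^{(k)}-\sigma_j^{(k)}|\,\|C_{ij}\|\le\|\lambda_i-\lambda_j\|\,|B^{(k)}_{ij}|+\sum_l\big(\|B_{il}\|\|C_{lj}\|+\|C_{il}\|\|B_{lj}\|\big).$$

*Proof.* The $(i,j)$ entry of $[\Sigma^{(k)}+B^{(k)},\Lambda^{(a)}+C^{(a)}]=0$ reads
$$(\sigma_i^{(k)}-\sigma_j^{(k)})C^{(a)}_{ij}=(\lambda_i^{(a)}-\lambda_j^{(a)})B^{(k)}_{ij}-[B^{(k)},C^{(a)}]_{ij}.$$
Take absolute values and maximize over $a$. ∎

## 2 Gap of the best linear combinations

Let $\nu=\dim_{\mathbb R}\mathbb K$, $d=\nu p$ and $q=\nu r$, so that $2\theta=2/q-1/d$. We first give a gap that can always be reached.

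**Lemma 2.** *For every diagonal pencil $\Sigma$ of size $n\ge2$ and gap $g>0$, there is $A\in\mathbb K^{r\times p}$ with $\|A\|\le1$ and*
$$\operatorname{gap}(A\cdot\Sigma)\ge\frac{g}{6p}\,n^{-2\theta}.$$

*Proof.* Denote the right-hand side by $\gamma$. Draw the entries of $A$ independently and uniformly from $\{z\in\mathbb K:|z|\le1/p\}$, so that $\|A\|\le1$. For $v\ne0$, choose $k$ with $|v_k|=\|v\|$. Conditioning on all columns of $A$ except the $k$-th gives
$$\Pr(\|Av\|<\gamma)\le(p\gamma/\|v\|)^q.$$

Let $D\ge g$ be the distance from $\sigma_i$ to its $l$-th nearest neighbour. Comparing volumes of balls gives $l(g/2)^d\le(3D/2)^d$, so $D\ge gl^{1/d}/3$. Hence
$$\Pr\big(\operatorname{gap}(A\cdot\Sigma)<\gamma\big)\le\frac n2\Big(\frac{3p\gamma}g\Big)^q\sum_{l=1}^{n-1}l^{-q/d}\le\frac{2^{-q-1}}{1-q/d}\le\frac12.$$
The last step uses $d/(d-q)\le q+1\le2^q$. ∎

The next theorem shows that no other choice of $A$ improves this order in the worst case.

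**Theorem 1.** *Let $1\le q<d$ and $n\ge2$ be any integers. There is a $1$-separated set $\Omega\subset\mathbb R^d$ of $n$ points with the following property. For every linear subspace $V$ of codimension at most $q$, there are distinct $x,y\in\Omega$ such that*
$$\operatorname{dist}(y-x,V)\le C_d\,n^{1/d-2/q}.$$

*Proof.* Passing to a smaller subspace, we may assume that $V$ has codimension exactly $q$. Let $m\ge16$ be a power of two and put
$$\delta=4d\,m^{1-2d/q}.$$
Since $q<d$, we have $m\delta\le1/4$ once $m$ is large in terms of $d$. We assume this.

Let $G$ be the set of all vectors
$$\frac tm k-\delta z,\qquad t\in\{1,2,4,\dots,m\},\quad k,z\in\mathbb Z^d,\quad\|z\|\le t,$$
where $z$ has at most $q$ nonzero coordinates. It does not depend on $V$. It is a union of classes modulo $\mathbb Z^d$, and the number of these classes is at most
$$\sum_t\Big(\frac mt\Big)^d\binom dq(3t)^q\le2^d3^qm^d\sum_t\frac1t\le(6m)^d.\tag{2}$$
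Call $u\in G$ *short* if $1/4\le\|u\|\le2$, and *long* if $m/2-1\le\|u\|\le m+1$.

*Step 1: every $V$ passes within $\delta$ of a short or a long vector.*

Take a $q\times d$ matrix with kernel $V$. Let $J$ index a $q\times q$ minor of largest modulus, and multiply the matrix on the left by the inverse of that submatrix. By Cramer's rule, all entries of the result have modulus at most $1$. It represents the projection $L$ along $V$ onto the coordinate subspace $\mathbb R^J$. Thus $\|Lv\|\le d\|v\|$ and $\operatorname{dist}(v,V)\le\|Lv\|$ for all $v$.

The map $L$ sends the $(m^2+1)^d$ points of $\frac1m\mathbb Z^d\cap[0,m]^d$ into a $q$-dimensional cube of side $2dm$. Divide each side into $\lfloor m^{2d/q}\rfloor$ equal parts. This gives at most $m^{2d}$ cells, of side at most $\delta$. Two of the points are sent to the same cell, and their difference $v$ satisfies
$$v\in\tfrac1m\mathbb Z^d,\qquad\tfrac1m\le\|v\|\le m,\qquad\|Lv\|\le\delta.$$

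If $\|v\|\le1$, choose a power of two $t$ with $1/2<t\|v\|\le1$. Otherwise choose it with $m/2<t\|v\|\le m$. In both cases $1\le t\le m$. Round the coordinates of $tLv/\delta$ towards zero to obtain $z\in\mathbb Z^J$ with $\|z\|\le t$. Then $u=tv-\delta z$ belongs to $G$, and
$$\|Lu\|=\|tLv-\delta z\|\le\delta.$$
Since $\|\delta z\|\le1/4$, the vector $u$ is short or long.

*Step 2: long vectors are differences within a bounded number of separated sets.*

By (2), we can split the classes of $G$ into at most $48^d$ groups, each with at most $(m/8)^d$ classes. Fix a group. Assign to its classes distinct points $c$ of $2\mathbb Z^d\cap[-m/8,m/8]^d$, a set with $(m/8+1)^d$ elements. For a class with representative $h\in[0,1)^d$, put $b=c-h$. These points form a $1$-separated set $B$, and $\|b\|\le m/8+1\le m/4-1$.

Let $P=\{a\in\mathbb Z^d:m/4\le\|a\|\le2m\}$. Then $P\cup B$ is $1$-separated and has at most $(6m)^d$ points. If $u$ is long and lies in the class of $h$, then $a=u+b$ is integral and
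$$\frac m4\le\frac{3m}8-2\le\|a\|\le\frac{9m}8+2\le2m.$$
So $u=a-b$ is a difference of two points of $P\cup B$.

*Step 3: assembly.*

Each class contains at most $5^d$ short vectors. For each short vector $u$, take the $1$-separated pair $\{0,4u\}$. Translate these pairs and the sets of Step 2 far away from one another. Their union is $1$-separated and has at most
$$(288m)^d+2(30m)^d\le(300m)^d$$
points. By Step 1, every $V$ passes within $4\delta$ of one of its nonzero differences.

For large $n$, let $m$ be the largest power of two with $(300m)^d\le n$, and add distant points to reach $n$. Then $m>n^{1/d}/600$, so $4\delta\le C_dn^{1/d-2/q}$. For the finitely many remaining $n$, use a separated set containing two points at distance $1$ and enlarge $C_d$. ∎

**Corollary 2.** *For every $n\ge2$ there is a $1$-separated set $\Omega\subset\mathbb K^p$ of $n$ points with the following property. For every $A\in\mathbb K^{r\times p}$, there are distinct $x,y\in\Omega$ and $w\in\mathbb K^p$ such that*
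$$A(x+w)=Ay,\qquad\|w\|\le C_pn^{-2\theta}.$$
*In particular, the diagonal pencil $\Sigma$ with entries $\Omega$ satisfies $\operatorname{gap}(A\cdot\Sigma)\le C_p\|A\|n^{-2\theta}$ for every $A$.*

*Proof.* Identify $\mathbb K^p$ with $\mathbb R^d$. The norm of $\mathbb K^p$ lies between $1$ and $\sqrt2$ times that of $\mathbb R^d$. Apply Theorem 1 with $V=\ker A$. ∎

Thus, over $\mathbb C$, a pencil can have joint gap at least $1$ while every combination with $\sum_k|\alpha_k|\le1$ has condition number $\kappa\ge n^{1-1/(2p)}/C_p$ in the sense of [1].

## 3 Newton-like method for $r$ linear combinations

Let $N$ be a pencil of $r\ge1$ commuting matrices. For a triplet $(E,F,\Lambda)$, with $\Lambda$ a diagonal pencil, put
$$Z=FE-I,\qquad R=F(NE-E\Lambda).$$
Following [1], we use updates of the form
$$E'=E(I+X),\qquad F'=(I+Y)F,\qquad\Lambda'=\Lambda+S.\tag{3}$$
The first-order terms vanish when
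$$Y=-Z-X,\qquad R=S+X\Lambda-\Lambda X.\tag{4}$$

For $r>1$ this system is overdetermined, so we solve one coordinate of each off-diagonal entry. Let $\Lambda_0$ be the initial diagonal pencil, and put
$$h_{ij}=\|\lambda_{0,i}-\lambda_{0,j}\|,\qquad\gamma=\operatorname{gap}(\Lambda_0).$$
For $i\ne j$, fix once and for all a coordinate $a=a(i,j)$ at which the norm $h_{ij}$ is attained. The iteration is (3) with
$$S=\operatorname{diag}(R),\qquad X_{ii}=0,\qquad X_{ij}=-\frac{R^{(a)}_{ij}}{\lambda_i^{(a)}-\lambda_j^{(a)}},\qquad Y=-Z-X.\tag{5}$$
For $r=1$ these are the formulas of [1, Lemma 2]. A step takes $2r+3$ matrix products and $O(rn^2)$ other operations.

**Lemma 3.** *Let $T=S+X\Lambda-\Lambda X$. After one step,*
$$Z'=ZX+YZ+Y(I+Z)X,\qquad R'=R-T+W,$$
*where $W=Y(R-T)+(I+Y)\big(RX-ZT-(I+Z)XS\big)$.*

*Proof.* The first identity follows from $I+Z'=(I+Y)(I+Z)(I+X)$ and $Z+X+Y=0$. Since $FNE=R+(I+Z)\Lambda$, we also have
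$$R'=(I+Y)\big(R(I+X)-(I+Z)(T+XS)\big).$$
Expanding gives the second. ∎

We measure corrections and residuals in different norms. Assume $\gamma>0$, fix a parameter $b\ge0$, and put
$$\omega_{ij}=\Big(1+\frac{\min(h_{ij},b)}\gamma\Big)^{1/2},\qquad\|U\|_\pm=\max_i\sum_j\|U_{ij}\|\,\omega_{ij}^{\pm1}.$$
Then $\|U\|_-\le\|U\|\le\|U\|_+$, with equality for diagonal $U$. The weights are symmetric, and the triangle inequality gives $\omega_{ij}\le\omega_{il}\omega_{lj}$. It follows that $1/\omega_{ij}$ is at most both $\omega_{il}/\omega_{lj}$ and $\omega_{lj}/\omega_{il}$. Therefore
$$\|UV\|_+\le\|U\|_+\|V\|_+,\qquad\|UV\|_-\le\min\big(\|U\|_+\|V\|_-,\ \|U\|_-\|V\|_+\big)\tag{6}$$
whenever at least one factor is a scalar matrix. We abbreviate $\|U\|_*=\frac3\gamma\|U\|_-$.

**Proposition 3.** *Let $N$ be a commuting pencil and $\gamma>0$. Suppose that, for some $b\ge0$,*
$$u:=\max(\|Z_0\|_+,\|R_0\|_*)\le\frac1{64}.$$
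*Then the iteration (3), (5) is well defined and converges. Its limit satisfies $F_\infty E_\infty=I$, $F_\infty NE_\infty=\Lambda_\infty$ and $\operatorname{gap}(\Lambda_\infty)>0$. Moreover,*
$$\|E_m-E_\infty\|\le(28u)^{2^m}\|E_0\|,\qquad\|F_m-F_\infty\|\le(28u)^{2^m}\|F_0\|,$$
$$\|\Lambda_m-\Lambda_\infty\|\le\frac\gamma{42}(28u)^{2^m}.$$

*Proof.* For a pencil $U$, let $\widehat U$ keep the diagonal entries and the coordinate $a(i,j)$ of each off-diagonal entry, with all other coordinates set to zero. By (5), $\widehat T=\widehat R$. Put
$$t_m=\max(\|Z_m\|_+,\|\widehat R_m\|_*),\qquad\rho_m=\|R_m\|_*.$$
We first show by induction that
$$t_m\le\frac{2^{-m}}{64},\qquad\rho_m\le\frac{6-5\cdot2^{-m}}{64}.\tag{7}$$
This holds for $m=0$. Assume it up to $m$. Since $\|S_l\|\le\gamma t_l/3$, we have $\|\Lambda_m-\Lambda_0\|\le\gamma/6$.

Drop the index $m$. For $i\ne j$ and $a=a(i,j)$, the inequality $h_{ij}\ge\gamma$ gives
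$$|\lambda_i^{(a)}-\lambda_j^{(a)}|\ge\frac23h_{ij}\ge\frac\gamma3\omega_{ij}^2,\qquad\|\lambda_i-\lambda_j\|\le\frac43h_{ij}.\tag{8}$$
So the step is defined, and
$$\|X\|_+\le t,\qquad\|Y\|_+\le2t,\qquad\|S\|_*\le t,\qquad\|T\|_*\le2t.$$
Lemma 3 and (6) now give $\|Z'\|_+\le(5+2t)t^2\le8t^2$ and
$$\|W\|_*\le2t(\rho+2t)+(1+2t)\big(\rho t+(3+t)t^2\big)\le t(4\rho+8t).$$
Since $\widehat{R'}=\widehat W$ and $R'-R=W-T$, we obtain
$$t_{m+1}\le t_m(4\rho_m+8t_m)\le\frac{t_m}2,\qquad|\rho_{m+1}-\rho_m|\le\frac52t_m.\tag{9}$$
This proves (7).

The corrections are summable, so the three sequences converge. At the limit, $Z=0$, $\widehat R=0$, $\|R\|_*\le6/64$, and (8) still holds. The pencil $\Lambda+R=E^{-1}NE$ commutes. Applying Lemma 1 to two copies of it, with $k=a(i,j)$, yields
$$\frac\gamma3\omega_{ij}^2\|R_{ij}\|\le2\sum_l\|R_{il}\|\|R_{lj}\|\qquad(i\ne j).$$
Divide by $\omega_{ij}$, sum over $j$, and apply (6) to the scalar matrix $(\|R_{ij}\|)$. As the diagonal of $R$ is zero, this gives $\|R\|_+\le2\|R\|_*\|R\|_+$. Hence $R_\infty=0$.

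Thus $\rho_m\to0$, and (9) gives $\rho_m\le\frac52\sum_{l\ge m}t_l\le5t_m$. Substituting this back into (9), we get $t_{m+1}\le28t_m^2$, and so $28t_m\le(28u)^{2^m}$.

Finally, $\prod_l(1+2t_l)\le2$, so $\|E_l\|\le2\|E_0\|$ and $\|F_l\|\le2\|F_0\|$. Summing the increments from step $m$ bounds the three errors by $4t_m\|E_0\|$, $8t_m\|F_0\|$ and $2\gamma t_m/3$. ∎

We now use the commutation of $N=A\cdot M$ with the whole pencil $M$.

**Theorem 4.** *Let $M$ be a commuting pencil and $(E_0,F_0)$ an initial point of residual $\varepsilon$. Let $\|A\|\le1$ and $\gamma=\operatorname{gap}(A\cdot\Sigma)>0$. Assume that*
$$\varepsilon\le\frac1{200}\sqrt{\frac\gamma g}.$$
*Then the iteration for $N=A\cdot M$, started at $(E_0,F_0,A\cdot\Sigma)$, converges quadratically as in Proposition 3, and $E_\infty^{-1}ME_\infty$ is diagonal.*

*Proof.* Take $b=g$. Since $\gamma\le g$, we have $\varepsilon\le1/200$ and
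$$\|Z_0\|_+\le\varepsilon\sqrt{2g/\gamma}<1/64.$$
The matrix $E_0$ is invertible, and $E_0^{-1}ME_0=\Sigma+B$ with $B=(I+Z_0)^{-1}\Gamma$. Thus
$$\|B\|\le\beta g,\qquad\beta:=\frac\varepsilon{1-\varepsilon}\le\frac1{199}\sqrt{\frac\gamma g}.$$

Put $C=A\cdot B$, so that $\|C_{ij}\|\le\|B_{ij}\|$. For $i\ne j$ we have
$$g\|C_{ij}\|\le\min(h_{ij},g)\|B_{ij}\|+2\sum_l\|B_{il}\|\|B_{lj}\|.$$
This is immediate if $h_{ij}\ge g$. Otherwise it follows from Lemma 1, with $k$ chosen so that $|\sigma_i^{(k)}-\sigma_j^{(k)}|\ge g$. Since $\min(h_{ij},g)/\omega_{ij}\le\sqrt{\gamma g}$, we obtain
$$\|\operatorname{off}(C)\|_-\le\beta\sqrt{\gamma g}+2\beta^2g.$$

The residual $R_0=A\cdot\Gamma=C+Z_0C$ has zero diagonal, and $\|Z_0C\|\le\beta^2g$. Therefore
$$\|R_0\|_*\le\frac3\gamma\big(\beta\sqrt{\gamma g}+3\beta^2g\big)\le\frac3{199}+\frac9{199^2}<\frac1{64}.$$
Proposition 3 applies. Each $E_\infty^{-1}M^{(k)}E_\infty$ commutes with the diagonal pencil $\Lambda_\infty$, whose entries are distinct, so it is diagonal. ∎

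**Remark 1.** With all $p$ matrices, that is $A=I$, the test is $\varepsilon\le1/200$. The dependence on $n$ in (1) is therefore caused by the reduction, and it is already present for $r=p-1$.

## 4 Optimality of the test

We construct two pencils that agree on everything a method reads but have no common diagonalizer.

Take the set of Corollary 2 with $\lfloor n/2^p\rfloor$ points and multiply it by $2$. Call the resulting $2$-separated set $\Omega$. There is a number $0<\eta\le C_pn^{-\theta}$ such that every $A\in\mathbb K^{r\times p}$ admits
$$x\ne y\text{ in }\Omega,\quad w\in\mathbb K^p\qquad\text{with}\qquad A(x+w)=Ay,\quad\|w\|\le\eta^2.\tag{10}$$
We take $n$ large enough that $\eta\le1/2$.

Replace each $x\in\Omega$ by the cube $x+\{0,1\}^p$, and add distant points to obtain $n$ points in all. Index rows and columns by these points. Let $\Sigma^\circ$ be the diagonal pencil whose entry at $(\xi,\xi)$ is $\xi$. Its gap is $1$, and it does not depend on $A$.

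**Theorem 5.** *Let $1\le r<p$. The left inequality in (1) holds for all $n\ge2$ and is achieved by the iteration (3), (5). The right inequality holds for $n$ large in terms of $p$. It remains true if the inputs are restricted to simultaneously diagonalizable pencils with $E_0=F_0=I$.*

*Proof.* For the left inequality, choose $A$ from $\Sigma$ by Lemma 2 and apply Theorem 4, noting that $200\sqrt6<500$.

For the right inequality, consider any method. Let $A$ be its choice on the data $(I,I,\Sigma^\circ)$, and take $x,y,w$ as in (10). Put
$$T_k=\begin{pmatrix}0&\eta\\-w_k(1-w_k)/\eta&1\end{pmatrix},\qquad v_k=\begin{pmatrix}1\\w_k/\eta\end{pmatrix}.$$
Then $T_kv_k=w_kv_k$. The other eigenvalue is $1-w_k\ne w_k$, so $T_k$ is diagonalizable. Its off-diagonal entries have modulus at most $5\eta/4$.

Identify the coordinates of the cube $x+\{0,1\}^p$ with $(\mathbb K^2)^{\otimes p}$. Obtain $M$ from $\Sigma^\circ$ by replacing the block of the $k$-th matrix on this cube with
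$$x_kI+I_2\otimes\cdots\otimes T_k\otimes\cdots\otimes I_2,\tag{11}$$
where $T_k$ is the $k$-th factor. These matrices commute and are diagonalizable. Moreover,
$$\operatorname{diag}(M)=\Sigma^\circ,\qquad\|\operatorname{off}(M)\|\le2p\eta.$$

Let $v=v_1\otimes\cdots\otimes v_p$, extended by zero outside the cube. Then $\|v\|=1$, $e_y^tv=0$, and
$$M^{(k)}v=(x_k+w_k)v,\qquad e_y^tM^{(k)}=y_ke_y^t.$$
The vector $c=y-x-w$ is nonzero and satisfies $Ac=0$. Put $U=\eta\,ve_y^t/\|c\|$, so that $U^2=0$, and define
$$\widetilde M^{(k)}=(I+U)M^{(k)}(I-U)=M^{(k)}+c_kU.$$
The pencil $\widetilde M$ is similar to $M$, and
$$\operatorname{diag}(\widetilde M)=\Sigma^\circ,\qquad A\cdot\widetilde M=A\cdot M,\qquad\|\widetilde M-M\|=\eta.$$

For both pencils, $(I,I)$ has residual at most $(2p+1)\eta$, and the method returns the same matrix $E$. However, $[M^{(k)},\widetilde M^{(k)}]=-c_k^2U$ is nonzero for some $k$. So $E$ cannot diagonalize both pencils, and $\varepsilon^*(n,p,r)\le(2p+1)\eta$. ∎

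## 5 Convergence radius for a given pencil

We now let $A$ depend on the exact pencil, including its joint eigenvalues, and ask for convergence from every sufficiently accurate initial point. The iteration always starts with $\Lambda_0=A\cdot\Sigma$. The obstruction below also holds in the regular case considered in [1], where each matrix has simple eigenvalues.

**Theorem 6.** *Let $1\le r<p$.*

*(a) Let $M$ be a simultaneously diagonalizable pencil of size $n\ge2$ with $n$ distinct joint eigenvalues. There is $A\in\mathbb K^{r\times p}$ such that the iteration for $A\cdot M$ converges quadratically to a diagonalizer of $M$ from every initial point of residual at most $n^{-\theta}/(500\sqrt p)$.*

*(b) For $n$ large in terms of $p$, there is a pencil $M$ of diagonal matrices, each with simple eigenvalues, with the following property. For every nonzero $A\in\mathbb K^{r\times p}$, some initial point of residual at most $C_pn^{-\theta}$ gives*
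$$\lambda_{0,i}=\lambda_{0,j}\quad\text{and}\quad(R_0)_{ij}\ne0\qquad\text{for some }i\ne j.$$
*At this point, (4) has no solution and the first step is undefined.*

*Proof.* (a) Let $\Sigma_*$ be the diagonal form of $M$ and put $\mu=n^{-2\theta}/(6p)$. By Lemma 2, choose $A$ with $\|A\|\le1$ and $\operatorname{gap}(A\cdot\Sigma_*)\ge\mu\operatorname{gap}(\Sigma_*)$. The hypothesis on the residual gives $\varepsilon\le\sqrt\mu/204$.

Apply Proposition 3 to the full pencil $M$, with $\Lambda_0=\Sigma$ and $b=0$. Then $u\le3\varepsilon<1/64$. Since $\Gamma$ has zero diagonal, $\Lambda_1=\Sigma$. After reordering $\Sigma_*$, the estimate for $m=1$ gives
$$\|\Sigma-\Sigma_*\|\le168\,g\varepsilon^2\le\frac{\mu g}{240}.$$
Consequently,
$$\operatorname{gap}(A\cdot\Sigma)\ge\mu\Big(g-\frac{\mu g}{120}\Big)-\frac{\mu g}{120}\ge\frac{59}{60}\mu g.$$
Since $(200/204)^2<59/60$, Theorem 4 applies.

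(b) First consider the pencil $\Sigma^\circ$ of Section 4. Given $A\ne0$, take $x,y,w$ as in (10). The matrix
$$\begin{pmatrix}w_k&\eta\\w_k(1-w_k)/\eta&1-w_k\end{pmatrix}$$
has trace $1$ and determinant $0$, so it is similar to $\operatorname{diag}(0,1)$. Use it in place of $T_k$ in (11). The tensor product of these similarities shows that the resulting pencil is $V^{-1}\Sigma^\circ V$ for some invertible $V$. Its diagonal entries differ from those of $\Sigma^\circ$ by at most $\eta^2\le1/4$. The entries at $x$ and $y$ are $x+w$ and $y$.

Choose $k$ with $Ae_k\ne0$, and let $\xi=x+e_k$, a vertex of the cube. For $\tau>0$, put
$$E_0=V(I+\tau e_\xi e_y^t),\qquad F_0=E_0^{-1}.$$
The pencil $F_0\Sigma^\circ E_0$ differs from $V^{-1}\Sigma^\circ V$ only in column $y$, in the rows of the cube. Its $(x,y)$ entry is $\tau\eta e_k$. For small $\tau$, its off-diagonal part has norm at most $2p\eta$. The gap of its diagonal is at least $1/2$, so the residual is at most $4p\eta$. For the reduced pencil,
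$$\lambda_{0,x}=A(x+w)=Ay=\lambda_{0,y},\qquad(R_0)_{xy}=\tau\eta Ae_k\ne0.$$

It remains to make the eigenvalues of each matrix simple. Fix a generic $H\in\mathbb K^{p\times p}$ near the identity, with $\|H\|\|H^{-1}\|\le2$. Every matrix of $M=H\cdot\Sigma^\circ$ then has distinct diagonal entries. Since $A\cdot M=(AH)\cdot\Sigma^\circ$, we can use the initial point just constructed for $AH$. Its residual for $M$ is at most $8p\eta$. ∎

## 6 Conclusion

For a fixed number of exactly commuting matrices, reduction to $r<p$ linear combinations chosen from the approximate joint eigenvalues has a convergence threshold of exact order $n^{-\theta}$. With a suitable combination, the iteration of [1] already attains this order for $r=1$. Higher-order steps, linear solves and other deterministic rules of this kind can improve only the constant.

Two questions remain. First, we have not determined the best dependence of the constants on $p$. Second, our obstructions choose the input or the initial point after $A$. They do not determine the radius of the iteration when the initial point is fixed first and $A$ is then drawn at random or adapted to the off-diagonal residual. The loss of gap in Corollary 2 holds for every choice of $A$, including these.
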